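\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mk}{\mathcal{M}_k}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}

\title{On the geometry of passing layers and the sample complexity of Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to universal constants, the number of observations needed to estimate a mixture of $k$ arbitrary Gaussian densities on $\RR^d$ to Hellinger accuracy $\eps$. For all $k\geq2$, $d\geq 2$ and $\eps$ below a universal constant, it is of order
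\[
\frac{kd\log(k/\eps)+kd^2\log\log(1/\eps)}{\eps^2}.
\]
The same order holds in total variation as long as $1/\eps$ is bounded by a fixed polynomial in $k$. In particular, at any fixed small accuracy the sample complexity is of order $kd^2+kd\log k$ in both metrics, so it is proportional to the number of parameters exactly when $\log k=O(d)$. The upper bound rests on a geometric result about the layer in which a multiple of a Gaussian passes from below to above a given density. Whatever that density, the Gaussians that overlap it and put much of their mass in such a layer form a set of small metric entropy. Explicit families of mixtures give the matching lower bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian mixtures are among the oldest and most widely used models for a probability density. In this article, we study how many observations are needed to estimate a mixture of $k$ Gaussians on $\RR^d$ to accuracy $\eps$ when nothing is assumed about its weights, means or covariances. \citet{ashtiani2020} proved that the answer in total variation is $kd^2/\eps^2$ up to a polylogarithmic factor in $k$, $d$ and $1/\eps$. For $k,d\geq2$, we identify the missing factor, at all small accuracies in Hellinger distance and at accuracies down to any fixed power of $1/k$ in total variation.

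Our starting point is the work of \citet{bariletto2026geometry}. Their motivation is the consistency theorem of \citet{schwartz1965}, which makes a posterior distribution concentrate in weak neighborhoods of the truth but does not exclude densities that oscillate around it. On the real line, such oscillations can be counted \citep{bariletto2025}. In higher dimensions, \citet{bariletto2026geometry} showed that counting is inadequate, by means of an example shaped like a comb. They instead measured the \emph{passing set}, where one density goes from below to above the other, and observed that a thin shell around this set must carry substantial mass whenever weak convergence holds and total variation convergence fails.

Heavy shells of this kind are also what makes two densities hard to tell apart from data. If one density exceeds the other by a huge factor wherever it exceeds it at all, then each observation in that region is very informative. The difficult alternatives are those that put much of their mass where the two densities are comparable. This suggests a quantitative question: \emph{how many} members of a model can have a heavy passing layer with respect to one given density?

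We answer it for single Gaussians (Theorem~\ref{thm:entropy}), with a bound that holds for an arbitrary reference density. We then pass from components to mixtures, obtaining a test of any density against all mixtures of $k$ Gaussians at once (Theorem~\ref{thm:test}). This test gives the upper bounds in our main result (Theorem~\ref{thm:main}). It also gives a posterior concentration inequality under the usual prior mass condition, with no tail conditions on means or covariances (Corollary~\ref{cor:bayes}). The lower bounds come from explicit examples, one of which is a Gaussian comb whose teeth are allowed to tilt.

Section~\ref{sec:prelim} sets out notation and standard tools. Section~\ref{sec:layers} reviews earlier work and defines heavy passing layers. Section~\ref{sec:main} states the results and proves the upper bounds, Section~\ref{sec:examples} proves the lower bounds, and Section~\ref{sec:conclusion} describes what remains open.

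\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

The letters $c$ and $C$ denote positive universal constants, which may change from line to line. Densities are written in lower case and the corresponding measures in upper case. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the Frobenius and operator norms. Gaussians are always non-degenerate, $\gamma$ is the standard Gaussian density on $\RR^d$, and $\Mk$ is the set of mixtures of at most $k$ Gaussians. A \emph{quadratic} is a polynomial of degree at most two. For a quadratic $p$ and a Gaussian $g$, put $\|p\|_g:=\|p\|_{L^2(G)}$. Hypercontractivity gives
\begin{equation}\label{eq:quad}
\|p\|_{L^m(G)}\leq m\|p\|_g\quad(m\geq2),\qquad G\bigl(|p|>s\|p\|_g\bigr)\leq Ce^{-cs}\quad (s>0).
\end{equation}

\subsection{Probability metrics}

We use the total variation distance, the Hellinger distance and the affinity,
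\[
d_{TV}(f,g):=\tfrac12\int|f-g|,\qquad h^2(f,g):=\int(\sqrt f-\sqrt g)^2,\qquad \aff(f,g):=\int\sqrt{fg}.
\]
The \emph{sample complexity} $N_h(k,d,\eps)$ is the least $n$ for which some estimator $\hat f$, based on $n$ independent observations from $f$, satisfies $\sup_{f\in\Mk}\EE\, h(\hat f,f)\leq\eps$. We define $N_{TV}$ in the same way. Since $d_{TV}\leq h$, we have $N_{TV}\leq N_h$.

Densities will be compared through the clipped logarithm
\[
\psi(y):=\max\{-2,\min\{2,\log y\}\},\qquad y\in[0,\infty].
\]
This function is $e^2$-Lipschitz, equals $2$ on $[8,\infty]$, and satisfies $\psi(1/y)=-\psi(y)$. Moreover, $\psi(y)\leq2(\sqrt y-1)$ and $|\psi(y)|\leq C|\sqrt y-1|$, so that
\begin{equation}\label{eq:psi}
\int\psi(f/f_0)f_0\leq-h^2(f,f_0),\qquad\int\psi(f/f_0)^2f_0\leq Ch^2(f,f_0).
\end{equation}

\subsection{Empirical processes}

Let $X_1,\dots,X_n$ be independent with law $P$, and write $Pt:=\int t\,dP$. We use three linear processes indexed by $t\in L^2(P)$. They are the empirical process $\nu_E(t):=\sum_i(t(X_i)-Pt)$, the Rademacher process $\nu_R(t):=\sum_i\xi_it(X_i)$ with independent random signs $\xi_i$, and the centered Gaussian process $\nu_G$ with covariance $nP(st)$. Each satisfies
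\begin{equation}\label{eq:mgf}
\log\EE e^{\nu(t)}\leq nP\bigl(e^{|t|}-1-|t|\bigr).
\end{equation}
Suppose that $P|t_\theta-t_{\theta'}|^m\leq m!\,d_2(\theta,\theta')^2d_1(\theta,\theta')^{m-2}$ for all integers $m\geq2$, where the pseudometric $d_i$ has diameter $\Delta_i$ and covering numbers $\mathcal N_i(\eta)$. Bernstein's inequality and chaining \citep[Theorem 3.5]{dirksen2015} show that, for $x\geq1$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:chain}
\sup_{\theta,\theta'}|\nu(t_\theta-t_{\theta'})|\leq C\sqrt n\int_0^{\Delta_2}\!\sqrt{x+\log\mathcal N_2(\eta)}\,d\eta+C\int_0^{\Delta_1}\!\bigl(x+\log\mathcal N_1(\eta)\bigr)d\eta .
\end{equation}
For a countable class with $|t|\leq2$ and $Pt^2\leq\delta^2$, Talagrand's inequality gives, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:tal}
\sup_t|\nu_E(t)|\leq2\,\EE\sup_t|\nu_E(t)|+C(\delta\sqrt{nx}+x).
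\end{equation}
For this inequality, and for symmetrization, the contraction principle, Sudakov's minoration and Gaussian concentration, see \citet{boucheron2013} and \citet{ledoux1991}.

We also need a covering bound that does not involve the ambient dimension. Its proof combines the random separation argument of \citet{dudley1978} with the theorem of \citet{warren1968}. The latter states that $m\geq W$ polynomials of degree at most $D$ in $W$ real variables have at most $(4eDm/W)^W$ strict sign patterns.

\begin{lemma}\label{lem:poly}
Consider a polynomial map of degree at most $D\geq1$ from $\RR^W$ to a Hilbert space. If $M$ points of its image are $\eta$-separated and lie in a ball of radius $\delta\geq\eta$, then $\log M\leq CW\log(2D\delta/\eta)$.
\end{lemma}

\begin{proof}
We may take the space to be finite-dimensional and the ball to be centered at zero. Let $Z$ be a standard Gaussian vector and let $U$ be uniform on $[-4\delta,4\delta]$. The sign of $y\mapsto\langle Z,y\rangle-U$ separates any two of the given points with probability at least $c\eta/\delta$. Hence some $m=W+\lceil C(\delta/\eta)\log M\rceil$ affine functions separate all pairs. With $s:=(\log M)/W$, Warren's theorem gives $e^s\leq CD(\delta/\eta)(1+s)$, and the claim follows.
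\end{proof}

\section{From passing sets to passing layers}\label{sec:layers}

The sets $\{f>g\}$ have been used in density estimation since \citet{yatracos1985}, whose estimator has an error controlled by their Vapnik--Chervonenkis (VC) dimension \citep{devroye2001}. For Gaussian mixtures, the known bounds on this dimension give $N_{TV}=O(k^4d^4/\eps^2)$; see the survey of \citet{ashtiani2018survey}. Up to logarithms, \citet{ashtiani2018} obtained $kd^2/\eps^4$, and \citet{ashtiani2020} obtained $kd^2/\eps^2$ by sample compression. The latter authors also proved a lower bound of order $kd^2/\eps^2$; see \citet{devroye2020} for another construction.

Bounds without logarithms are known for more restricted models. \citet{gassiat2014} bounded the local entropy of location mixtures around a fixed density. \citet{doss2023} proved that the Hellinger rate for location mixtures with bounded means and identity covariance is $\sqrt{d/n}$, with constants depending on $k$. On the Bayesian side, \citet{canale2017} proved consistency for multivariate location--scale mixtures under tail conditions on the means, eigenvalues and condition numbers, and \citet{bariletto2026mixtures} recently removed several tail conditions for univariate location mixtures.

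\subsection{The difficulty with counting components}

The following informal picture explains what has to be overcome. Suppose that $d$ is large and the true density is $\gamma$. A candidate component $g$ of weight $1/k$ can overlap $\gamma$ even if its covariance is at Frobenius distance $\sqrt{\log k}$ from the identity. Specifying $g$ to constant precision then takes about $d^2\log\log k$ bits, so a union bound over candidates cannot give a sample size proportional to $kd^2$.

For most of these candidates, however, $\log(g/\gamma)$ has a large variance under $G$. The function $g/k$ is then almost always far below $\gamma$, where its effect averages out, or far above it, where it is easy to reject. We need to show that this is typical for every true density, including one that has been tailored to match many Gaussians at once.

\subsection{Heavy passing layers}

\citet{bariletto2026geometry} thicken the set where two densities cross by means of the Euclidean distance. Since our model is affine invariant, we use the log-likelihood ratio instead.

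\begin{definition}\label{def:heavy}
Let $r\geq2$. A random variable $Y$ with values in $(-\infty,\infty]$ is \emph{$r$-heavy} if, for some $u\in\RR$,
\[
\PP(u-r<Y\leq u+r)>\frac1r\,\PP(Y>u+r)+e^{-r}.
\]
A Gaussian $g$ is \emph{$r$-heavy for a density $f_0$} if $\log(g/f_0)(X)$ is $r$-heavy when $X\sim G$.
\end{definition}

We call $\{u-r<\log(g/f_0)\leq u+r\}$ a \emph{passing layer}, since it is where $e^{-u}g$ passes $f_0$. The definition compares its mass with the mass of the region beyond it.

\section{Main results}\label{sec:main}

Our principal result is the following.

\begin{theorem}\label{thm:main}
There are universal constants $c,C,\eps_0>0$ such that the following hold for all $k\geq2$, $d\geq2$ and $0<\eps\leq\eps_0$.
\begin{enumerate}
\item[(i)] With $V_*:=kd\log(k/\eps)+kd^2\log\log(1/\eps)$,
\[
c\,V_*/\eps^2\leq N_h(k,d,\eps)\leq C\,V_*/\eps^2 .
\]
\item[(ii)] In total variation,
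\[
N_{TV}(k,d,\eps)\geq c\,\frac{kd\log k+kd^2\log\log(16+\min\{k,1/\eps\})}{\eps^2}.
\]
\end{enumerate}
Consequently, if $A\geq1$ and $\eps_0k^{-A}\leq\eps\leq\eps_0$, then both sample complexities equal $(kd\log k+kd^2\log\log(1/\eps))/\eps^2$ up to factors depending only on $A$.
\end{theorem}

The last assertion follows from (i), (ii) and $N_{TV}\leq N_h$. The geometric ingredient of the upper bound is the next theorem.

\begin{theorem}\label{thm:entropy}
There is a universal $r_0$ with the following property. Let $f_0$ be any density on $\RR^d$, $L\geq1$ and $r\geq r_0$. The Gaussians $g$ that are $r$-heavy for $f_0$ and satisfy $\aff(g,f_0)\geq e^{-L}$ can be partitioned into at most
\[
\exp(CdL+Cd^2\log r)
\]
classes, in such a way that $\|\log(g/g')\|_{g'}\leq r^{-3}$ for any $g,g'$ in the same class.
\end{theorem}

What matters is that the coefficient of $d^2$ depends on neither $L$ nor $d$.

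\subsection{The entropy of heavy Gaussians}

The proof of Theorem~\ref{thm:entropy} uses three lemmas. The first localizes the covariance in operator norm. For a Gaussian $g$, let $U_s(g)$ be the set of Gaussians whose parameters satisfy $|\mu|\leq s$ and $\|\log\Sigma\|_{\op}\leq s$ in affine coordinates in which $g=\gamma$. We call $U_{1/10}(g)$ a \emph{cell}.

\begin{lemma}\label{lem:cells}
For any density $f_0$ and $L\geq1$, the Gaussians with $\aff(g,f_0)\geq e^{-L}$ are covered by $\exp(CdL+Cd^2)$ cells.
\end{lemma}

\begin{proof}
Write $\Sigma=O\,\mathrm{diag}(e^{a_1},\dots,e^{a_d})O^\top$, and let $dO$ be the Haar probability measure. The measure
\[
d\mathfrak m:=(\det\Sigma)^{-1/2}d\mu\prod_{i<j}\sinh\bigl(|a_i-a_j|/2\bigr)\,da\,dO
\]
on the set of Gaussians is affine invariant. Restricting each $a_i$ to a short interval around $i/(200d)$, of length $c/d$, shows that $\mathfrak m(U_{1/100}(g))\geq e^{-Cd^2}$. We have
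\[
\aff(g,\gamma)=\exp\bigl(-\mu^\top(I+\Sigma)^{-1}\mu/4\bigr)\prod_i\cosh(a_i/2)^{-1/2}.
\]
Raise this to the power $4d$ and put $s:=\sum_i|a_i|$. The integral in $\mu$ is at most $C^de^{s/2}$, the hyperbolic sines contribute at most $e^{(d-1)s/2}$, and the hyperbolic cosines at most $C^{d^2}e^{-ds}$. By invariance,
\[
\int\aff(g,g')^{4d}\,d\mathfrak m(g)\leq e^{Cd^2}\quad\text{for every Gaussian }g'.
\]
Now $\aff(g,g')^{4d}$ is the Gram kernel of the unit vectors $\sqrt g^{\,\otimes4d}$ in $L^2((\RR^d)^{4d})$. By Schur's test, the map $\Psi\mapsto\langle\sqrt g^{\,\otimes4d},\Psi\rangle$ into $L^2(\mathfrak m)$ has squared norm at most $e^{Cd^2}$. Taking $\Psi=\sqrt{f_0}^{\,\otimes4d}$ gives
\begin{equation}\label{eq:schur}
\int\aff(g,f_0)^{8d}\,d\mathfrak m(g)\leq e^{Cd^2}.
\end{equation}
By H\"older's inequality, $\aff(g,f_0)\leq\aff(g',f_0)^{1/2}(\int g^2/g')^{1/4}$. So if $\aff(g,f_0)\geq e^{-L}$, then $\aff(g',f_0)\geq e^{-2L-Cd}$ for all $g'\in U_{1/100}(g)$. By \eqref{eq:schur}, a family of such $g$ with disjoint sets $U_{1/100}(g)$ has at most $\exp(CdL+Cd^2)$ members. The cells around a maximal family form the required cover.
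\end{proof}

The second lemma says that one function cannot have heavy layers with respect to many well separated linear functions. The bound does not depend on $d$.

\begin{lemma}\label{lem:list}
Let $r$ exceed a universal constant, $K\geq r^6$ and $Z\sim\gamma$, and let $\Phi:\RR^d\to[-\infty,\infty)$ be measurable. Let $B$ be a $K$-separated set of vectors $b$ such that $|b|\leq r^2K$ and $b\cdot Z-\Phi(Z)$ is $r$-heavy. Then $\log|B|\leq r^{24}$.
\end{lemma}

\begin{proof}
Divide $B$ and $\Phi$ by $K$, and put $\omega:=r/K\leq r^{-5}$. For each $b\in B$ there is an affine function $\phi_b(z)=b\cdot z+c_b$ such that
\begin{equation}\label{eq:heavyb}
\PP\bigl(\phi_b(Z)>\Phi(Z)-\omega\bigr)>(1+1/r)\,\PP\bigl(\phi_b(Z)>\Phi(Z)+\omega\bigr)+e^{-r}.
\end{equation}
Choose a non-empty $B'\subseteq B$ maximizing $\log|B'|-r^{20}\rho^2$, where $\rho$ is the radius of the smallest ball containing $B'$. Since $\rho\leq r^2$ for every subset, $\log|B|\leq\log|B'|+r^{24}$. It therefore suffices to derive a contradiction from $|B'|\geq2$.

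Subtracting the same linear function from $\Phi$ and all $\phi_b$, we may center the ball of $B'$ at zero. For a unit vector $v$ and $a>0$, the points of $B'$ with $b\cdot v\geq a$ satisfy $|b-av|^2\leq\rho^2-a^2$. By maximality, they form a fraction at most $\exp(-r^{20}a^2)$ of $B'$. At most one point of $B'$ has $|b|<1/2$. Discard it, and let $\pi$ be the uniform distribution on the remaining points. Then
\begin{equation}\label{eq:subg}
\pi(|b\cdot v|\geq a)\leq4\exp(-r^{20}a^2).
\end{equation}

Let $\sigma(s):=1/(1+e^{-s})$ and $\zeta:=e^{-2r}$, and define
\[
N(z,u):=\zeta+\int\sigma\bigl(r^5(\phi_b(z)-u)\bigr)d\pi(b),\qquad\bar N(u):=\EE N(Z,u).
\]
Using $|\sigma'|\leq\sigma\leq1$ and \eqref{eq:subg} with $a=r^{-9}/2$, we get
\[
|\nabla_z\log N|\leq r^5\bigl(r^{-9}/2+4r^2e^{-r^2/4}/\zeta\bigr)\leq r^{-4}.
\]
By Gaussian concentration, for each $u$ we have $|\log N(Z,u)-\log\bar N(u)|\leq r^{-2}$ except with probability $2e^{-r^4/4}$. Both $N$ and $\bar N$ decrease continuously from $1+\zeta$ to $\zeta$ as $u$ increases. Take a union bound over $Cr^3$ values of $u$ between which $\log\bar N$ changes by at most $r^{-2}$. Outside an event of probability $\zeta$, this gives
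\begin{equation}\label{eq:unif}
|\log N(Z,u)-\log\bar N(u)|\leq2r^{-2}\quad\text{for all }u\in\RR.
\end{equation}

The function $\bar N-\zeta$ is a mixture of normal tail functions with standard deviations $|b|\geq1/2$. The standard normal density at $s$ is at most $C\sqrt r\,(\PP(Z_1>s)+\zeta)$, by the bound on Mills' ratio for $s\leq2\sqrt r$ and trivially for larger $s$. Hence $|(\log\bar N)'|\leq C\sqrt r$. Put $\Delta:=\omega+2r^{-4}$. When \eqref{eq:unif} holds, we have for every $u$
\begin{align*}
\pi\bigl(\phi_b(Z)>u-\omega\bigr)&\leq(1+\zeta)N(Z,u-\Delta)\leq(1+Cr^{-2})N(Z,u+\Delta)\\
&\leq(1+1/r)\bigl[\pi\bigl(\phi_b(Z)>u+\omega\bigr)+2\zeta\bigr].
\end{align*}
The inequality between the two ends also holds for $u=-\infty$. Take $u=\Phi(Z)$ and then expectations. Since $5\zeta<e^{-r}$, this contradicts the $\pi$-average of \eqref{eq:heavyb}.
\end{proof}

We apply this lemma to the gradient of $\log g$ at a point. For heavy $g$, it confines the gradient to a short list, and the gradients at $O(d)$ points roughly determine the covariance. Fix a cell, use coordinates in which its center is $\gamma$, and put $\varrho(g,g'):=|\mu-\mu'|+\|\Sigma-\Sigma'\|_F$.

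\begin{lemma}\label{lem:halving}
Let $r$ exceed a universal constant, let $R\geq r^{17}$, and let $g_0$ belong to the cell. Let $\mathcal B$ be a set of Gaussians in the cell that are $r$-heavy for $f_0$, within $\varrho$-distance $R$ of $g_0$, and $R/2$-separated. Then $\log|\mathcal B|\leq CdR^2$.
\end{lemma}

\begin{proof}
Put $t:=r^{16}/R^2$. For $g=N(\mu,\Sigma)$ in the cell, let $g^-:=N(\mu,\Sigma-tI)$. If $X\sim G^-$ and $Z\sim\gamma$ are independent, then $X+\sqrt tZ\sim G$. For $g\in\mathcal B$, write $\nabla\log(g/g_0)(x)=A_gx+b_g$, so that $\|A_g\|_F\leq CR$, $\|A_g\|_{\op}\leq1$ and $|b_g|\leq1$. Define
\[
\beta_g(x):=\sqrt t\,(A_gx+b_g),\qquad\Phi_x(z):=\log(f_0/g_0)(x+\sqrt tz).
\]
The function $\Phi_x$ does not depend on $g$, and for a suitable $c_g(x)$,
\[
\log(g/f_0)(x+\sqrt tz)=c_g(x)+\beta_g(x)\cdot z-\Phi_x(z)+\tfrac t2\bigl(z^\top A_gz-\tr A_g\bigr).
\]
Since $t\|A_g\|_F\leq C/r$, the last term at $z=Z$ is at most $r$ in absolute value except with probability $Ce^{-cr^2}$, by \eqref{eq:quad}. Let $Y$ be the sum of the other terms at $(X,Z)$. As $g$ is $r$-heavy, there is a $u$ with
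\[
\EE\bigl[\PP(Y>u-2r\mid X)-(1+1/r)\PP(Y>u+2r\mid X)\bigr]\geq e^{-r}/2 .
\]
The bracket is at most one, so it exceeds $e^{-2r}$ with probability at least $e^{-r}/4$. Also, $|\beta_g(X)|\leq Cr^8$ except with probability $e^{-r^2}$. Hence there is a measurable set $E_g$ with $G^-(E_g)\geq e^{-2r}$ such that, for every $x\in E_g$,
\begin{equation}\label{eq:Eg}
|\beta_g(x)|\leq Cr^8\quad\text{and}\quad\beta_g(x)\cdot Z-\Phi_x(Z)\text{ is $2r$-heavy}.
\end{equation}

Let $m:=100d$, and let $\mathbf X$ be an $m\times d$ matrix with independent rows drawn from $G^-$. After centering, its least singular value is at least $\sqrt m/2$ with probability at least $1/2$. By Gaussian concentration, $\mathbf X$ is within Frobenius distance $C\sqrt{rm}$ of a matrix with this property, except with probability $e^{-3rm}$. In that case,
\begin{equation}\label{eq:design}
\|\mathbf XA\|_F\geq\sqrt m\bigl(\|A\|_F/2-C\sqrt r\,\|A\|_{\op}\bigr)\quad\text{for all }A\in\RR^{d\times d}.
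\end{equation}
Let $\Omega_g$ be the set of matrices that satisfy \eqref{eq:design} and have all rows in $E_g$. Its probability under $(G^-)^m$ is at least $e^{-3rm}$. Since $\int(g^-)^2/g_0^-\leq e^{CR^2}$, the Cauchy--Schwarz inequality shows that its probability under $(G_0^-)^m$ is at least $e^{-CmR^2}$. So there is a matrix $\mathbf X$, with rows $x_1,\dots,x_m$, that lies in $\Omega_g$ for at least $|\mathcal B|e^{-CmR^2}$ members $g$ of $\mathcal B$.

Apply Lemma~\ref{lem:list} with $2r$ in place of $r$ and $K=r^7$. By \eqref{eq:Eg}, for each $i$ the vectors $\beta_g(x_i)$ of these members are covered by $\exp(Cr^{24})$ balls of radius $r^7$. If two distinct members $g,g'$ were assigned the same ball for every $i$, then
\[
|(A_g-A_{g'})x_i|\leq2r^7/\sqrt t+2=2R/r+2\quad\text{for all }i.
\]
This contradicts \eqref{eq:design}, because separation gives $\|A_g-A_{g'}\|_F\geq cR$. Therefore $\log|\mathcal B|\leq Cm(R^2+r^{24})\leq CdR^2$.
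\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
By Lemma~\ref{lem:cells} and affine invariance, it suffices to partition the heavy Gaussians of one cell into $r^{Cd^2}$ classes. The cell has $\varrho$-diameter at most $C\sqrt d$. Cover its heavy members by balls centered at heavy members, halving the radius $R$ repeatedly from $C\sqrt d$ down to $cr^{-3}$.

By Lemma~\ref{lem:halving}, a step with $R\geq r^{17}$ increases the logarithm of the number of balls by at most $CdR^2$. These increments form a geometric series with sum at most $Cd^2$. There are at most $C\log r$ further steps, and each adds at most $Cd^2$, by comparison of volumes. Finally, within a cell, $\|\log(g/g')\|_{g'}\leq C\varrho(g,g')$ whenever $\varrho(g,g')\leq1$.
\end{proof}

\subsection{From components to mixtures}

For $n\geq\max\{2,kd^2\}$, set
\[
V:=kd\log n+kd^2\log\log\frac{16n}{kd^2}.
\]

\begin{theorem}\label{thm:test}
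Let $X_1,\dots,X_n$ be independent with an arbitrary density $f_0$ on $\RR^d$, where $n\geq\max\{2,kd^2\}$. For every $x>0$, with probability at least $1-e^{-x}$,
\[
\sum_{i=1}^n\psi\Bigl(\frac{f(X_i)}{f_0(X_i)}\Bigr)\leq-\frac n2h^2(f,f_0)+C(V+x)\quad\text{for all }f\in\Mk .
\]
\end{theorem}

\begin{proof}
Both sides are continuous in the parameters of $f$. We may therefore restrict attention to a countable dense set of parameters, which makes all suprema below measurable. Let $P:=F_0$. We shall prove that
\begin{equation}\label{eq:goal}
\EE\sup_{f\in\Mk:\,h(f,f_0)\leq\delta}\bigl|\nu_E(\psi(f/f_0))\bigr|\leq C\delta\sqrt{nV}\qquad\text{whenever }\delta^2\geq V/n .
\end{equation}
The theorem then follows from \eqref{eq:psi} and \eqref{eq:tal}, applied for each $j\geq1$ with $\delta^2=2^jV/n$ and with $x+j$ in place of $x$.

Fix such a $\delta$. Put $T:=T_0+2\log(n/(kd^2))$, where $T_0$ is a large universal constant, and $H_r:=d\log n+d^2\log r$. Then
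\[
kH_T\leq CV,\qquad e^{-T/2}\leq kd^2/n\leq V/n\leq\delta^2 .
\]
A \emph{component} is a function $wg$, where $w\in(0,1]$ and $g$ is Gaussian. We associate with it $y:=wg/f_0$ and $z:=\min\{y,8\}$. If $f=\sum_jw_jg_j$, then $\psi(f/f_0)=\psi(\sum_jz_j)$. A component is called \emph{negligible} if $\sqrt w\aff(g,f_0)\leq n^{-6}$. Any other component is called \emph{heavy} if $g$ is $T$-heavy for $f_0$, and \emph{light} if it is not.

\medskip
\emph{Step 1: negligible components.} For such a component, the set $\{y>1/n\}$ has $P$-probability at most $\sqrt n\,P\sqrt y\leq n^{-5}$. Within $\{f_0>0\}$, these sets are positivity sets of functions in the span of $\log f_0$ and the quadratics, so their VC dimension is at most $Cd^2$.

Draw $n^5$ further observations. If one of the sets contains at least $m\geq3$ of the original points, then with conditional probability at least $2/3$ it contains at most two new points. The sets have at most $n^{Cd^2}$ traces on the combined sample. Under a random permutation of that sample, $m$ given points include at least $m-2$ original ones with probability at most $m^2n^{-4(m-2)}$. So the largest number of original points in one of the sets has expectation at most $Cd^2$. It follows that
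\begin{equation}\label{eq:negl}
\EE\sup_{\text{negligible}}\sum_iz(X_i)\leq Cd^2,\qquad\sup_{\text{negligible}}Pz\leq C/n .
\end{equation}

\medskip
\emph{Step 2: perturbing one component.} Let $r\geq T$. A component that is not negligible has $w\geq n^{-12}$ and $\aff(g,f_0)\geq n^{-6}$. Apply Theorem~\ref{thm:entropy}, and split the range of $\log w$ into intervals of length $r^{-3}$. This divides the non-negligible components for which $g$ is $r$-heavy into $\exp(CH_r)$ classes, and the same holds with $2r$-heavy in place of $r$-heavy. If any member $\hat w\hat g$ of a class is chosen as its \emph{center}, then every member has the form $\hat w\hat ge^p$, where $p$ is a quadratic with $\|p\|_{\hat g}\leq r^{-2}$.

Fix a center. Let $\bar p$ denote $p$ clipped to $[-1,1]$, and put
\[
\hat y:=\hat w\hat g/f_0,\qquad z_p:=\min\{\hat ye^p,8\},\qquad e_p:=|z_p-z_{\bar p}| .
\]
Let $v\geq\max\{Pz_0^2,\hat we^{-r}\}$. For $p,p'$ as above and $q:=p-p'$, we claim that
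\begin{equation}\label{eq:mom}
P|z_p-z_{p'}|^m\leq m!\,v\,(Cr\|q\|_{\hat g})^m\qquad(m\geq2).
\end{equation}
Indeed, $|z_p-z_{p'}|^m\leq8^{m-2}z_0^2e^{2|p|+2|p'|}|q|^m$. The set where $|p|,|p'|\leq1$ and $|q|\leq Cr\|q\|_{\hat g}$ is handled by $Pz_0^2\leq v$. By \eqref{eq:quad}, its complement has $\hat G$-probability at most $Ce^{-2r}$. There we use $z_0^2f_0\leq8\hat w\hat g$, H\"older's inequality and \eqref{eq:quad}, obtaining a contribution of at most $\hat we^{-r}(Cm\|q\|_{\hat g})^m$. This proves \eqref{eq:mom}.

The quadratics form a space of dimension at most $Cd^2$. Hence \eqref{eq:chain} gives, for each of the three processes and with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:local}
\sup_p|\nu(z_p-z_0)|\leq\frac Cr\Bigl(\sqrt{nv(d^2+x)}+d^2+x\Bigr).
\end{equation}
Since $e_p$ vanishes where $|p|\leq1$, the same argument proves \eqref{eq:local} for $e_p$ in place of $z_p-z_0$, with $v=\hat we^{-r}$ and no condition on $Pz_0^2$. Also, $Pe_p\leq\hat we^{-r}$ by \eqref{eq:quad}.

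\medskip
\emph{Step 3: light components.} Consider a light component. Since $\aff(g,f_0)>0$, the Gaussian $g$ is $r$-heavy for all large $r$. So there is an $r\in\{T,2T,4T,\dots\}$ for which $g$ is $2r$-heavy but not $r$-heavy. We call the least such $r$ its level. Put
\[
a:=wG(y>4)+we^{-T/2}+1/n\in[1/n,3].
\]
Definition~\ref{def:heavy}, with $u=-\log w$, gives
\begin{equation}\label{eq:gain}
Pz^2\leq w\int\min\{y,64/y\}\,dG\leq8w\,G(-r<\log y\leq r)+64we^{-r}\leq Ca/r .
\end{equation}
The factor $1/r$ will pay for the larger entropy at level $r$.

Split the components of level $r$ according to the dyadic range of $a$ and the classes of Step 2. This leaves $\exp(CH_r)$ classes, and in each of them we may take $v=Ca/r$. Let $\lambda\in(0,1]$ and $\kappa:=(\log r)/16$. By \eqref{eq:mgf},
\[
\log\EE e^{\pm\lambda\kappa\nu(z_0)}\leq nv\lambda^2\kappa^2e^{8\kappa}=nv\lambda^2\kappa^2\sqrt r .
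\]
Combining Markov's inequality with \eqref{eq:local}, we find that with probability at least $1-3e^{-x}$ every member of a given class satisfies
\[
\lambda|\nu(z)|\leq C\lambda^2na+C(d^2+x)/\log r .
\]
Replace $x$ by $CH_r+x$ and take a union bound over all classes and levels, which converges because $H_r\geq\log r$. Since $H_r/\log r\leq H_T$, we obtain
\begin{equation}\label{eq:light}
\EE\sup_{\text{light}}\bigl(\lambda|\nu(z)|-C\lambda^2na\bigr)_+\leq CH_T .
\end{equation}

For a mixture $f$ with $h(f,f_0)\leq\delta$, let $S$ be the sum of the $z_j$ over its light components, and let $\mathcal S$ be the set of all such sums. We have
\[
\sum_jw_jG_j(y_j>4)\leq\int_{\{f>4f_0\}}f\leq4h^2(f,f_0),
\]
so $\sum_ja_j\leq6\delta^2$. Using \eqref{eq:light} for each of the at most $k$ terms, with $\lambda=\sqrt{V/n}/\delta$, gives
\begin{equation}\label{eq:S}
\EE\sup_{S\in\mathcal S}|\nu(S)|\leq CV/\lambda+C\lambda n\delta^2\leq C\delta\sqrt{nV}.
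\end{equation}
By Sudakov's minoration for $\nu_G$, the set $\mathcal S$ is covered by $e^{CV}$ balls of radius $\delta$ in $L^2(P)$.

\medskip
\emph{Step 4: heavy components.} Use Step 2 with $r=T$ to write the heavy components of $f$ as $\hat w_j\hat g_je^{p_j}$. By Jensen's inequality, $\sum_j\hat w_j\leq2$. Put $Q:=\sum_j\hat y_je^{\bar p_j}$. Then
\[
|\psi(f/f_0)-\psi(Q+S)|\leq e^2\Bigl(\sum_{\text{negligible}}z_j+\sum_{\text{heavy}}e_{p_j}\Bigr).
\]
By the last two sentences of Step 2 and a union bound over the centers,
\[
\EE\sup_{\text{heavy}}\Bigl(\sum_ie_p(X_i)-Cn\hat we^{-T}\Bigr)_+\leq CH_T .
\]
Together with \eqref{eq:negl}, this shows that replacing $\psi(f/f_0)$ by $\psi(Q+S)$ changes the left side of \eqref{eq:goal} by at most $CV\leq C\delta\sqrt{nV}$. The two functions are bounded and differ by at most $CV/n$ in $L^1(P)$, so also
\begin{equation}\label{eq:var}
P\psi(Q+S)^2\leq C\delta^2 .
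\end{equation}

Divide the mixtures into $e^{CV}$ groups, according to the list of centers of their heavy components and the ball from Step 3 that contains $S$. Fix a group, and let $E:=\{\sum_j\hat y_j\leq32\}$. Outside $E$ we have $\psi(Q+S)=2$. On $E$ we have $Q\leq32e$, and therefore
\[
|Q+\min\{S,8\}-1|\leq C|\psi(Q+S)| .
\]
By \eqref{eq:var}, the functions $Q1_E$ of the group lie in one ball of radius $C\delta$ in $L^2(P)$.

For two members of the group, put $q_j:=p_j-p_j'$ and $s:=\max_j\|q_j\|_{\hat g_j}$. With $C_1$ a large constant, on $E$ we have
\[
|Q-Q'|\leq CTs+U,\qquad U:=e\sum_j\hat y_j(|q_j|-C_1Ts)_+ .
\]
Jensen's inequality and \eqref{eq:quad} give $P(U^m1_E)\leq m!(Cs)^me^{-2T}$. Since $|Q-Q'|^m\leq(2CTs)^{m-2}|Q-Q'|^2+(2U)^m$ on $E$, inequality \eqref{eq:chain} applies to the functions $Q1_E$ with
\[
d_1=CTs,\qquad d_2=C\bigl(\|(Q-Q')1_E\|_{L^2(P)}+se^{-T}\bigr).
\]
The $p_j$ range over balls of radius $T^{-2}$, whose total dimension is at most $W:=\lceil Ckd^2\rceil$. So the second integral in \eqref{eq:chain} is at most $C(W+x)$. Jensen's inequality also gives $d_2\leq Cs$, whence $\log\mathcal N_2(\eta)\leq W\log(C/\eta)$. We use this bound only for $\eta\leq Ce^{-T}$.

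For larger $\eta$, replace each $e^{\bar p_j}$ in $Q$ by $\sum_{l\leq T}p_j^l/l!$. By Jensen's inequality and \eqref{eq:quad}, this changes $Q1_E$ by at most $e^{-T}$ in $L^2(P)$: the Taylor error is at most $e/\lceil T\rceil!$ where $|p_j|\leq1$, and $\hat G_j(|p_j|>1)\leq Ce^{-cT^2}$. The new function is a polynomial of degree at most $T$ in the coefficients of the $p_j$. Lemma~\ref{lem:poly} now gives $\log\mathcal N_2(\eta)\leq CW\log(CT\delta/\eta)$ for $Ce^{-T}\leq\eta\leq C\delta$. As $\delta\geq e^{-T/4}$ and $W\log T\leq CV$, we conclude that
\begin{equation}\label{eq:Q}
\EE\sup|\nu_R((Q-Q')1_E)|\leq C\delta\sqrt{nW\log T}+CW\leq C\delta\sqrt{nV}.
\end{equation}

\medskip
\emph{Step 5: conclusion.} Fix a member $(Q',S')$ of the group. At every point, $\psi(Q+S)-\psi(Q'+S')$ is an $e^2$-Lipschitz function of $(Q-Q')1_E+S-S'$ that vanishes at zero. Symmetrization and the contraction principle, together with \eqref{eq:S}, \eqref{eq:var} and \eqref{eq:Q}, show that the supremum of $|\nu_E(\psi(Q+S))|$ over the group has expectation at most $C\delta\sqrt{nV}$. By \eqref{eq:tal}, \eqref{eq:var} and a union bound, the same holds for the supremum over all $e^{CV}$ groups. This proves \eqref{eq:goal}.
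\end{proof}

\subsection{Estimation and posterior concentration}

The estimator follows the $\rho$-estimation principle of \citet{baraud2017}, with the clipped likelihood ratio of \citet{huber1965} as test statistic.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
For $f\in\Mk$, let
\[
\Gamma(f):=\sup_{f'\in\Mk}\sum_i\psi\bigl(f'(X_i)/f(X_i)\bigr).
\]
Choose $\hat f\in\Mk$ with $\Gamma(\hat f)\leq\inf\Gamma+1$. Since $\Gamma$ is continuous in the parameters, this can be done measurably within a countable dense set. If $f_0\in\Mk$, then on the event of Theorem~\ref{thm:test}, the antisymmetry of $\psi$ gives
\[
\frac n2h^2(\hat f,f_0)-C(V+x)\leq\sum_i\psi\Bigl(\frac{f_0(X_i)}{\hat f(X_i)}\Bigr)\leq\Gamma(f_0)+1\leq C(V+x)+1 .
\]
Hence $\EE h^2(\hat f,f_0)\leq CV/n$. Take $n=\lceil BV_*/\eps^2\rceil$ with $B\geq3$. Then
\begin{align*}
d\log n&\leq C(\log B)\bigl(d\log(k/\eps)+d^2\bigr),\\
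\log\log\frac{16n}{kd^2}&\leq C(\log B)\Bigl(\log\log(1/\eps)+\frac{\log(k/\eps)}{d}\Bigr).
\end{align*}
So $V\leq C(\log B)V_*$, and a large universal $B$ gives $\EE h^2(\hat f,f_0)\leq\eps^2$.
\end{proof}

Since Theorem~\ref{thm:test} allows any $f_0$, it also supplies the tests required by the argument of \citet{schwartz1965} and \citet{ghosal2000}.

\begin{corollary}\label{cor:bayes}
In the setting of Theorem~\ref{thm:test}, let $\delta^2\geq V/n$. Let $\Pi$ be a prior on densities such that $\Pi(\Mk^c)\leq e^{-4n\delta^2}$ and
\[
\Pi\Bigl(f:\int f_0\log(f_0/f)\leq\delta^2,\ \int f_0\log^2(f_0/f)\leq\delta^2\Bigr)\geq e^{-n\delta^2}.
\]
Then $\EE\,\Pi\bigl(h(f,f_0)>C\delta\mid X_1,\dots,X_n\bigr)\leq C/(n\delta^2)$.
\end{corollary}

\begin{proof}
Let $\Omega$ be the event of Theorem~\ref{thm:test} with $x=n\delta^2$. If $f\in\Mk$ and $h(f,f_0)>C\delta$, then $\sum_i\psi(f_0(X_i)/f(X_i))>0$ on $\Omega$. By Bernstein's inequality and \eqref{eq:psi}, with the two densities exchanged, $F^n(\Omega)\leq e^{-4n\delta^2}$ when $C$ is large. Write the posterior in terms of likelihood ratios with respect to $f_0$. On $\Omega$, the numerator for the set in question has expectation at most $2e^{-4n\delta^2}$. The denominator is at least $e^{-3n\delta^2}$ except with probability $1/(n\delta^2)$, by Lemma 8.1 of \citet{ghosal2000}.
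\end{proof}

\section{Extremal examples}\label{sec:examples}

We now prove the lower bounds in Theorem~\ref{thm:main}. In this section, $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ refer to the standard Gaussian measure. We set $\eta:=C_2\eps$, where $C_2$ is a large universal constant, and then take $\eps_0$ small enough. A \emph{block} of size $(K,J)$, for $d_{TV}$ or for $h$, is a family of $e^J\geq2$ mixtures of at most $K$ Gaussians whose mutual distances are at least $c\eta$ and whose $\chi^2$ divergences from some common density are at most $C\eta^2$.

A standard argument, used also by \citet{ashtiani2020}, shows that a block with $K\leq k$ forces a sample complexity of at least
\begin{equation}\label{eq:fano}
c\,\frac{kJ}{K\eps^2}.
\end{equation}
Indeed, average $m=\lfloor k/K\rfloor$ distant translates of members of the block. By the Gilbert--Varshamov bound, there are at least $\max\{2,e^{cmJ}\}$ choices, any two of which differ in at least $m/4$ places. As the translates move apart, $d_{TV}$ and $h^2$ converge to their averages over the places, so the mutual distances remain at least $c\eta$. By convexity, the Kullback--Leibler divergences from a common density are at most $C\eta^2$. Fano's inequality, or Pinsker's when there are only two choices, gives \eqref{eq:fano}.

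The known bound $ckd^2/\eps^2$ follows from the Gaussians $N(0,I+B)$, with $B$ in a maximal $\eta/2$-separated subset of the Frobenius ball of radius $\eta$. Their ratios $\rho_B$ to $\gamma$ satisfy $\|\rho_B-1\|_4\leq C\eta$. Testing against quadratics gives $\|\rho_B-\rho_{B'}\|_2\geq c\eta$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\|\cdot\|_1\geq\|\cdot\|_2^3/\|\cdot\|_4^2,
\end{equation}
so they form a block for $d_{TV}$ with $K=1$ and $J\geq cd^2$.

\subsection{A comb with tilted teeth}

Write points of $\RR^d$ as $(y,z)\in\RR\times\RR^{d-1}$, and let $\varphi_w$ be the $N(0,w^2)$ density, with $w\leq1/4$. For $\theta=(t,s)\in\RR\times\RR^{d-1}$ with $|\theta|\leq1/10$, put $m_\theta(z):=t+s\cdot z$. The \emph{tooth} $g_\theta$ is the Gaussian under which $z$ is standard and $y$, given $z$, has density $\varphi_w(y-m_\theta(z))$. Let $\rho_\theta:=g_\theta/\gamma$ and $A_\theta:=\{|y-m_\theta(z)|\leq w\}$. Then
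\begin{equation}\label{eq:teeth}
G_\theta(A_\theta)\geq\frac23,\qquad G_{\theta'}(A_\theta)\leq\frac{Cw}{|\theta-\theta'|},\qquad\langle\rho_\theta,\rho_{\theta'}\rangle\leq\frac C{w+|\theta-\theta'|}.
\end{equation}
The first two bounds hold because $y-m_\theta(z)$ has law $N(t'-t,w^2+|s-s'|^2)$ under $G_{\theta'}$. For the third, integration in $y$ bounds the inner product by
\[
C\,\EE\bigl[\varphi_{\sqrt2w}(m_\theta(z)-m_{\theta'}(z))\exp\bigl(m_{(\theta+\theta')/2}(z)^2\bigr)\bigr].
\]
Up to a bounded factor, the exponential turns the law of $z$ into a Gaussian with bounded mean and covariance between $I$ and $2I$. It remains to note that the $N(a,\sigma^2)$ density at zero is at most $C/(|a|+\sigma)$.

\emph{The term $kd\log k$, in total variation.} We may assume that $K:=k-1$ exceeds a large constant, since otherwise the bound $ckd^2/\eps^2$ suffices. Let $w:=\kappa/K$, with $\kappa$ a small constant. As $d\geq2$, the ball of radius $1/20$ contains $K$ points $\theta_j^0$ of a planar grid with spacing $c_1/\sqrt K$. Let $\mathcal V$ be a maximal $1/K$-separated subset of the ball of radius $c_1/(4\sqrt K)$ in $\RR^d$, so that $|\mathcal V|\geq K^{d/4}$. For $v\in\mathcal V^K$, put $\theta_j:=\theta_j^0+v_j$ and
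\[
f_v:=(1-\eta)\gamma+\frac\eta K\sum_{j=1}^Kg_{\theta_j}.
\]
Summing over the grid gives $\sum_{l\neq j}|\theta_j-\theta_l'|^{-1}\leq CK$ for all $v$, $v'$ and $j$. By \eqref{eq:teeth}, $\chi^2(f_v,\gamma)\leq C\eta^2/\kappa$. If $v$ and $v'$ differ on a set $D$ of at least $K/2$ indices, and $A:=\bigcup_{j\in D}A_{\theta_j}$, then
\[
F_v(A)-F_{v'}(A)\geq\frac\eta K\sum_{j\in D}\Bigl(\frac23-\sum_{l=1}^K\frac{Cw}{|\theta_j-\theta_l'|}\Bigr)\geq\frac\eta2\Bigl(\frac23-C\kappa\Bigr)\geq\frac\eta4 .
\]
The Gilbert--Varshamov bound yields a block with $k$ components and $J\geq ckd\log k$. Hence $N_{TV}\geq ckd\log k/\eps^2$.

\emph{The term $kd\log(1/\eps)$, in Hellinger distance.} Here one tooth is enough. For densities $\rho\gamma$ and $\rho'\gamma$ and for $\alpha\in(0,1)$, the inequality $h^2(f,f')\geq\frac12\int(f-f')^2/(f+f')$ gives
\begin{equation}\label{eq:hell}
h^2\bigl((1-\alpha+\alpha\rho)\gamma,(1-\alpha+\alpha\rho')\gamma\bigr)\geq\frac{\alpha^2}4\bigl(\|\rho-\rho'\|_2^2-\alpha\|\rho+\rho'\|_3^3\bigr).
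\end{equation}
Direct integration gives $\|\rho_\theta\|_2^2\geq c/w$ and $\|\rho_\theta\|_3^3\leq C/w^2$. By \eqref{eq:teeth}, there are $(c/w)^d$ teeth with $\|\rho_\theta-\rho_{\theta'}\|_2^2\geq c/w$ for each pair. Take $w:=\sqrt\eta$ and $\alpha:=\eta\sqrt w$. By \eqref{eq:teeth} and \eqref{eq:hell}, the mixtures $(1-\alpha)\gamma+\alpha g_\theta$ form a block for $h$ with two components and $J\geq cd\log(1/\eps)$. Hence $N_h\geq ckd\log(1/\eps)/\eps^2$.

\subsection{Rotated correlations}

The iterated logarithm comes from components that lie far from $\gamma$ but have small weight, a mechanism reminiscent of \citet{hartigan1985}. Let $m:=\lfloor d/2\rfloor$, and let $\lambda$ exceed a large constant, with $\lambda^2\leq m$. For $O\in SO(m)$, let $\rho_O\gamma$ be the density of $N(0,I+B_O)$, where
\[
B_O:=\sqrt{\lambda/m}\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},
\]
with a zero row and column appended if $d$ is odd. Put $\tau(O,O'):=\tr(O^\top O')/m$. For $q\leq4$,
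\begin{equation}\label{eq:prod}
\int\rho_{O_1}\cdots\rho_{O_q}\,\gamma=\exp\Bigl(\lambda\sum_{i<j}\tau(O_i,O_j)+\vartheta\Bigr),\qquad|\vartheta|\leq C .
\end{equation}
To see this, write the integral as
\[
\det\Bigl(I+\sum_i\bigl((I+B_{O_i})^{-1}-I\bigr)\Bigr)^{-1/2}\prod_i\det(I+B_{O_i})^{-1/2}
\]
and expand its logarithm. Terms of odd degree have zero trace, and those of degree at least four contribute at most $Cm(\lambda/m)^2\leq C$. In particular, $M:=\|\rho_O\|_2^2$, which does not depend on $O$, is of order $e^\lambda$.

Let $\kappa:=e^{-12}$. There is a set $\mathcal V\subset SO(m)$ with $\log|\mathcal V|\geq cd^2\log\lambda$ whose distinct members satisfy
\begin{equation}\label{eq:pack}
\|O-I\|_{\op}\leq\kappa/4,\qquad\langle\rho_O,\rho_{O'}\rangle\leq M/2 .
\end{equation}
Indeed, by \eqref{eq:prod}, the second condition holds if $\|O-O'\|_F\geq C\sqrt{m/\lambda}$. The exponential map is bi-Lipschitz in Frobenius norm on the skew-symmetric matrices of operator norm at most $\kappa/4$. These matrices fill at least half of a Frobenius ball of radius $c\sqrt m$, so a comparison of volumes produces $\mathcal V$.

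\emph{Hellinger distance.} Suppose that $\lambda\leq c\log(1/\eps)$, and let $\alpha:=\eta/\sqrt M$. By \eqref{eq:hell}, \eqref{eq:prod} and \eqref{eq:pack}, the mixtures $(1-\alpha+\alpha\rho_O)\gamma$, $O\in\mathcal V$, form a block for $h$ with two components. Thus
\begin{equation}\label{eq:llh}
N_h\geq ckd^2\log\lambda/\eps^2 .
\end{equation}

\emph{Total variation.} The $L^1$ norm of a single $\rho_O$ is much smaller than its $L^2$ norm. We make the two comparable by adding $K:=\lceil e^{4\lambda}\rceil$ centered terms. Suppose that $\lambda\leq c\log\min\{k,1/\eps\}$, so that $K+1\leq k$.

Let $Q_1,\dots,Q_K$ be independent Haar matrices in $SO(m)$, and let $v$ be uniform on $\mathcal V^K$. The matrices $Q_jv_j$ are again independent and Haar distributed. Let $\bar\rho$ be the Haar average of $\rho_O$, and put $Y_v:=\sum_j(\rho_{Q_jv_j}-\bar\rho)$. The trace of a Haar matrix is sub-Gaussian with a universal constant \citep[Chapter 5]{meckes2019}. By \eqref{eq:prod},
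\[
\EE\|Y_v\|_4^4\leq CKe^{6\lambda}+CK^2e^{2\lambda}\,\EE e^{4\lambda\tau(Q_1,Q_2)}\leq C(KM)^2 .
\]
Moreover, $|\tau(Q_i,Q_j)|\leq\kappa/2$ for all $i\neq j$, except with probability $2K^2e^{-cm^2}\leq1/4$. We can therefore fix matrices $Q_j$ with this property such that $\|Y_v\|_4\leq C\sqrt{KM}$ for at least half of all $v$. A greedy selection among those $v$ gives a set $\mathcal C$ with $\log|\mathcal C|\geq cKd^2\log\lambda$, any two members of which differ in at least $K/2$ places.

To separate the members of $\mathcal C$, let $\Pi_l$ be the projection onto Hermite polynomials of degree $2l$, and let $\Pi:=\sum_{l\geq\lambda/2}\Pi_l$. The functions $\rho_O$ are even, and the Ornstein--Uhlenbeck semigroup acts on them by rescaling $B_O$. Consequently,
\[
\sum_{l\geq0}s^l\langle\Pi_l\rho_O,\Pi_l\rho_{O'}\rangle=\det\bigl(I-s(\lambda/m)O^\top O'\bigr)^{-1}.
\]
For complex $|s|\leq1/\kappa$, the right side has modulus at most $C\exp(\lambda|s\,\tau(O,O')|)$. Taking $O=O'$ and $s=1/2$ gives
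\[
\|\rho_O-\Pi\rho_O\|_2^2\leq C2^{\lambda/2}e^{\lambda/2}\leq M/8 .
\]
If $|\tau(O,O')|\leq\kappa$, Cauchy's estimates on the circle $|s|=1/\kappa$ give
\[
|\langle\Pi\rho_O,\Pi\rho_{O'}\rangle|\leq C\kappa^{\lambda/2}e^\lambda=Ce^{-5\lambda}\leq M/(32K).
\]
The last bound applies to $O=Q_iv_i$ and $O'=Q_jv_j'$ for any $v,v'$ and $i\neq j$. By \eqref{eq:pack} and the preceding bound, $\|\Pi(\rho_{Q_jv_j}-\rho_{Q_jv_j'})\|_2^2\geq M/2$ whenever $v_j\neq v_j'$. So distinct $v,v'\in\mathcal C$ satisfy
\[
\|Y_v-Y_{v'}\|_2^2\geq\frac K2\cdot\frac M2-4K^2\frac M{32K}=\frac{KM}8,
\]
and \eqref{eq:holder} gives $\|Y_v-Y_{v'}\|_1\geq c\sqrt{KM}$.

Put $\alpha:=\eta\sqrt{K/M}\leq1/2$ and
\[
f_v:=\Bigl(1-\alpha+\frac\alpha K\sum_j\rho_{Q_jv_j}\Bigr)\gamma,\qquad v\in\mathcal C .
\]
These mixtures are $c\eta$-separated in total variation. Their $\chi^2$ divergences from $(1-\alpha+\alpha\bar\rho)\gamma$ are at most $2\alpha^2\|Y_v\|_2^2/K^2\leq C\eta^2$. By \eqref{eq:fano},
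\begin{equation}\label{eq:lltv}
N_{TV}\geq ckd^2\log\lambda/\eps^2 .
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
We have shown that $\eps^2N_{TV}\geq c(kd^2+kd\log k)$ and $\eps^2N_h\geq c(kd^2+kd\log(k/\eps))$. Let $\ell:=\log(1/\eps)$ for the Hellinger distance and $\ell:=\log\min\{k,1/\eps\}$ for total variation. It remains to obtain the term $kd^2\log(2+\ell)$.

If $\ell$ is bounded by a constant, this term is at most $Ckd^2$. If $d\leq\sqrt\ell$, it is at most $Ckd\ell$. Both cases are already covered. Otherwise, $\lambda:=c\min\{\sqrt d,\ell\}$ is admissible and satisfies $\log\lambda\geq c\log\ell$, so the term follows from \eqref{eq:llh} or \eqref{eq:lltv}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $k,d\geq2$, we have found the sample complexity of Gaussian mixtures up to constant factors, at every small accuracy in Hellinger distance and at accuracies down to any fixed power of $1/k$ in total variation. It departs from the parameter count in two ways: thin components cost $d\log(k/\eps)$ each, and distant components of small weight cost $d^2\log\log(1/\eps)$ each. There is no further cost, because few Gaussians can have a heavy passing layer with respect to any one density.

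Two questions remain. First, our bounds in total variation need not match when $1/\eps$ grows faster than every power of $k$. We expect the lower bound of Theorem~\ref{thm:main}(ii) to be sharp there too, but have not proved it. The two metrics do behave differently in this range, since for fixed $k$ and $d$ the VC bound gives $N_{TV}=O(\eps^{-2})$, whereas $N_h$ is of order $\eps^{-2}\log(1/\eps)$. Second, our estimator is not computationally efficient, and we do not know whether any prior in common use satisfies the mass condition of Corollary~\ref{cor:bayes} at the optimal rate.

\end{document}
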